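# An Iterated-Logarithm Speed Limit for Frequency Restoration and SoC Balancing by Composite-Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Lu, Lai and Chai reduce frequency restoration and state of charge (SoC) balancing to leader tracking by double integrators. Each battery feeds back one composite error, which weights SoC by $\alpha$ and power by $\beta$. This paper asks how fast that architecture can be if the feedback may be any continuous, sign-preserving function of this error. On an undirected network with continuous communication, reducing the tracking error from $R$ to $\epsilon$ takes a worst-case time of at least $(\beta/\alpha)\ln\ln(R/\epsilon)-C$. A bound of the same order holds on every rooted digraph, and for every event trigger whose error is at most proportional to the state. Fixed-time convergence is therefore impossible in this class, contrary to their theorem. When each battery listens to one parent in a spanning tree, an explicit non-monotone law attains this order, with the sharp leading constant if all batteries listen to the leader. On such trees a variant is globally finite-time stable. For arbitrary rooted weights, Lipschitz laws tuned to the weights achieve every exponential rate, whereas linear gains cannot exceed $2\alpha/\beta$.

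## I. Introduction

Battery energy storage systems (BESSs) in an islanded ac microgrid have to cancel the power mismatch while keeping their SoC equal. Since power determines the derivative of SoC, the two tasks form one second-order tracking problem. In [1], each BESS merges its local SoC and power disagreements into a scalar $\varphi_i$ and applies
$$u_i=-k_1\operatorname{sig}(\varphi_i)^{\gamma_1}-k_2\operatorname{sig}(\varphi_i)^{\gamma_2}-k_3\varphi_i \tag{1}$$
through an event trigger. Here $\operatorname{sig}(x)^\gamma=|x|^\gamma\operatorname{sgn}x$, the gains are positive, and $0<\gamma_1<1<\gamma_2$. Theorem 1 of [1] asserts a settling time independent of the initial state. It is natural to ask which function of $\varphi_i$ is the fastest, and how fast it is.

Existing methods of acceleration use more than a static function of $\varphi_i$. They fall mainly into two groups.

The first group feeds back the two states separately. This gives finite-time and fixed-time stabilizers [2], [3] and fixed-time second-order consensus [4].

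The second group enriches output feedback with a clock, a switching rule or memory. Time-varying gains were proposed by Brockett [5]. State-dependent switching between two gains can stabilize second-order plants and, for a class of them, give any decay rate [6], [7]. Artificial delays accelerate convergence [8], and Zhang and Fridman [9] recently obtained prescribed-time stabilization of every controllable and observable linear plant by combining delays with time-varying gains.

Without such devices, the classical expectation is that high gain leaves the slow zero dynamics [10], here of rate $\alpha/\beta$. The known objections to related event-triggered protocols concern Zeno behavior [11], [12]. We know of no earlier speed limit valid for all continuous nonlinearities, or construction attaining one. The main contributions are as follows.

1) For all continuous sign-preserving laws on rooted digraphs, with sampling error at most proportional to the state, the worst-case convergence time is at least of order $\ln\ln(R/\epsilon)$. Thus the claim of [1] cannot be repaired by changing the nonlinearity within this class.

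2) With spanning-tree weights, a law with logarithmically spaced notches attains this order. A variant is globally finite-time stable, although its settling time is unbounded near the origin. Bhat and Bernstein [13] gave an example of such unboundedness. Here the architecture forces it.

3) For any prescribed rooted weights, including the undirected ones of [1], decentralized Lipschitz laws tuned to the weights achieve every exponential rate. Unlike [5]–[9], they use no clock, switching signal or delay.

The notches hold the error at a fixed value until a force drops below a threshold. This kind of pinning is familiar from gradient flows with wiggly energies [14].

Section II formulates the problem. Section III proves the results, Section IV applies them to the test network of [1], and Section V concludes.

## II. Preliminaries

*A. Notation and Graph Theory*

We write $|\cdot|$ for the maximum norm, $x_+=\max(x,0)$ and $\ln^+x=\ln\max(x,1)$. The letter $C$ denotes constants that may depend on the network and on the trigger parameter $\rho$, but never on the control law, $R$ or $\epsilon$.

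There are $n$ BESSs. BESS $i$ gives weight $a_{ij}\ge0$ to BESS $j$ and weight $g_i\geq 0$ to a virtual leader. Put $Q_{ii}=g_i+\sum_{j\ne i}a_{ij}$ and $Q_{ij}=-a_{ij}$. We assume throughout that the network is *rooted*: every BESS can be reached from the leader along links of positive weight.

Then $Q$ is a nonsingular M-matrix. In particular $Q^{-1}\ge0$ entrywise, $Q_{ii}>0$, and every Schur complement of $Q$ is again a nonsingular M-matrix [15]. If $Q$ is symmetric, it is positive definite.

The weights form a *tree of depth $D$* if each BESS gives weight one to a single parent and zero to all others, and the longest path from the leader has $D$ links. Every rooted communication graph supports such weights.

*B. Dynamic Model*

As in [1], let $s_i$ be the SoC and $q_i$ the scaled power ratio, with $\dot s_i=q_i$ and $\dot q_i=u_i$. Between load changes the leader obeys $\dot s_0=q_0$, $\dot q_0=0$. The frequency is restored and the SoC is balanced once $\hat s_i=s_i-s_0$ and $\hat q_i=q_i-q_0$ all vanish. Define
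$$\xi=\alpha Q\hat s,\qquad \varphi=Q(\alpha\hat s+\beta\hat q),\qquad z=(\xi,\varphi),$$
where $\alpha,\beta>0$.

A law $F(\varphi)=(F_1(\varphi_1),\dots,F_n(\varphi_n))$ is *admissible* if each $F_i$ is continuous and $xF_i(x)\ge0$. We take $u=(\alpha/\beta^2)(-F(\varphi)+e)$, where $e$ is the sampling error. **Time is measured in units of $\beta/\alpha$** until Section IV. With $w=Qe$, the closed loop is
$$\dot\xi=\varphi-\xi,\qquad \dot\varphi=\varphi-\xi-QF(\varphi)+w. \tag{2}$$
Law (1) is admissible, and the trigger of [1] enforces $|w|\le\rho|z|$ for some $\rho$.

Solutions are absolutely continuous and need not be unique. Differential inequalities hold almost everywhere.

Let $\ell^T=\mathbf 1^TQ^{-1}$, which has positive entries, and let $N=\sum_i\ell_i|\varphi_i|$. Since $Q_{ij}\le0$ for $i\neq j$,
$$\sum_i\ell_i\operatorname{sgn}(\varphi_i)(QF)_i\ge\sum_j(\ell^TQ)_j|F_j|=\sum_j|F_j|.$$
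Hence
$$\dot N\le C(|z|+|w|)-\sum_j|F_j(\varphi_j)|. \tag{3}$$
In particular, if $|w|\le\rho|z|$, then $N+|\xi|$ grows at most exponentially, at a rate independent of $F$.

*C. The Minimum Convergence Time*

For $R\geq\epsilon>0$, put $L=\ln(R/\epsilon)$. Let $T_F(R,\epsilon)$ be the infimum of the times after which all solutions of (2) with $w=0$ and $|z(0)|\le R$ satisfy $|z|\le\epsilon$. We study
$$T^*(R,\epsilon)=\inf_{F\text{ admissible}}T_F(R,\epsilon).$$
A fixed-time law would make $T^*$ bounded.

Linear laws give the benchmark. Their modes solve $\lambda^2+\kappa\lambda+\kappa=0$, where $\kappa$ is an eigenvalue of $Q$ times the gain matrix. The two roots satisfy $(1+\lambda_1)(1+\lambda_2)=1$, so one has real part at least $-2$. The decay rate is thus at most $2$, and $T_F\ge L/2$.

## III. Main Results

*A. The Speed Limit*

We first examine law (1), for which the classical high-gain picture [10] is correct.

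***Proposition 1:*** Let $F$ be admissible with $F_i(x)/x\to\infty$ as $x\to0$ for all $i$. Let $\rho\ge0$ and $0<\eta<1$. There is an open set of initial states, accumulating at the origin, from which every solution with $|w|\le\rho|z|$ satisfies
$$e^{-(1+\eta)t}\le|\xi(t)|/|\xi(0)|\le e^{-(1-\eta)t},\qquad \hat q(t)\ne0,$$
for as long as it is defined.

*Proof:* Choose $\delta>0$ so that $N\le\delta|\xi|$ implies $|\varphi|\le\eta|\xi|$. In this cone the logarithmic derivative of $|\xi|$ lies in $[-1-\eta,-1+\eta]$, and $\beta Q\hat q=\varphi-\xi\neq0$.

Given $k$, choose $r_0$ so that $\sum_j|F_j|\ge kN$ for $|\varphi|\le r_0$. Where $N=\delta|\xi|$ and $0<|\xi|\le r_0$, (3) gives
$$\frac{d}{dt}(N-\delta|\xi|)\le(C+2\delta-k\delta)|\xi|,$$
which is negative for large $k$. Therefore $\{N<\delta|\xi|,\ |\xi|<r_0\}$ is invariant. ∎

***Remark 1:*** Law (1) is therefore not finite-time convergent, and Theorem 1 of [1] is false. Its proof assigns equal homogeneity weights to $\hat s$ and $\hat q$ together with a nonzero degree. The equation $\dot{\hat s}=\hat q$ requires the weights to differ by that degree.

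Other laws can be much faster than (1), but all obey the following bound.

***Theorem 1:*** For each rooted network and $\rho\ge0$, there are constants $C,\theta\ge0$ with the following property. Let $F$ be admissible and $R>\epsilon>0$. Suppose that from every state with $|z(0)|\le R$, some solution of (2) with $|w|\le\rho|z|$ reaches $\{|z|\le\epsilon\}$ by time $T$. Then
$$T\ge\frac{\ln\ln(R/\epsilon)-C}{1+\theta}.$$
One can take $\theta=0$ if $\rho=0$ and either $Q$ is symmetric or some BESS listens only to the leader.

*Proof:* We show that low gain makes the descent slow, while high gain at a single point delays larger states. Every solution is stopped when it first reaches $\{|z|\le\epsilon\}$.

*Step 1: A bound on the drift.* By (3), there are $C_1>0$ and $\theta\geq0$, independent of $F$, such that solutions with $\varphi(0)=0$ satisfy
$$|\varphi-\xi+w|\le C_1e^{\theta t}|z(0)|. \tag{4}$$
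If $Q$ is symmetric and $w=0$, put $\zeta=\varphi-\xi$ and
$$V=\tfrac12\zeta^TQ^{-1}\zeta+\sum_i\int_0^{\varphi_i}F_i(x)\,dx .$$
Then $\dot V=-F^TQF\le0$. The integrals are nonnegative and vanish initially, so (4) holds with $\theta=0$.

If $w=0$ and some BESS listens only to the leader, its equations form a closed system with $n=1$ that inherits the hypothesis. That case therefore reduces to the symmetric one.

*Step 2: The descent time.* Let $\nu=Q^{-1}\mathbf 1$, which has positive entries, and define the continuous function
$$m(r)=\max_i\max_{|x|\le r}|F_i(x)|/\nu_i .$$
Then $|\dot z|\le C_2(|z|+m(|z|))$. Passing from norm $r$ to norm $\epsilon$ thus takes at least
$$I(r)=\int_\epsilon^r\frac{dx}{C_2(x+m(x))}.$$
In particular, $I(r)\le T$ for $\epsilon\le r\le R$.

*Step 3: The delay.* Fix $r\in[\epsilon,Re^{-T}/2)$ and write $m=m(r)$. We claim that
$$m\le4C_1r\,e^{(1+\theta)T-I(r)}. \tag{5}$$
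We may assume $m>0$. After reflecting $z$ and $F$ if necessary, the maximum defining $m$ is attained by some index $i$ at a positive point. Put
$$x_j=\inf\{x>0:F_j(x)\ge m\nu_j\}\in(0,\infty],$$
so that $x_i\le r$. On the set $\{\varphi_k\le x_k\text{ for all }k\}$ we have $F_k\le m\nu_k$. On its face $\varphi_j=x_j$, this gives $(QF)_j\ge m(Q\nu)_j=m$.

Let $b=\min\{R,\ m/(2C_1e^{\theta T})\}$. Consider the solution supplied by the hypothesis for $\xi_i(0)=-b$, with all other coordinates zero. By (4), $\dot\varphi_j\le-m/2$ on each face, so the set is never left. Consequently $\varphi_i\le r$ and
$$\xi_i(t)<r-be^{-t}.$$
If $b>2r$, the norm exceeds $r$ up to time $\ln(b/2r)$. Step 2 then gives $T\ge\ln(b/2r)+I(r)$, that is,
$$b\le2re^{T-I(r)}.$$
This also holds when $b\le2r$, because $I(r)\le T$. The right side is less than $R$, so $b=m/(2C_1e^{\theta T})$, and (5) follows.

*Step 4: Integration over scales.* From (5) and $I\le T$,
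$$e^{-I(r)}I'(r)\ge\frac{e^{-(1+\theta)T}}{C_3r},\qquad C_3=C_2(1+4C_1).$$
The integral of the left side over $[\epsilon,Re^{-T}/2)$ is at most one. Hence
$$L-T-\ln2\le C_3e^{(1+\theta)T},$$
which is trivially true if the interval is empty. Since $T+\ln 2\le e^T$, we obtain $L\le(C_3+1)e^{(1+\theta)T}$. ∎

***Remark 2:*** Letting $\epsilon\to0$ shows that the settling time is not bounded on any neighborhood of the origin. Letting $R\to\infty$ shows that even a fixed ball cannot be reached from all states in a fixed time.

*B. A Law That Attains the Limit*

Let $K:(0,\infty)\to[100,\infty)$ be either a constant or the function
$$K(x)=100+\big(\ln^+(1/x)\big)^2. \tag{6}$$
Define a continuous odd function $H$ by
$$H(x)=x\max\Big\{\frac{100}{K(x)},\ K(x)\,|\sin\ln x|^{1/2}\Big\},\qquad x>0. \tag{7}$$
Then $100x/K(x)\le H(x)\le K(x)x$. The left inequality is an equality at the *notches* $x\in e^{\pi\mathbb Z}$. For constant $K$, differentiating the two branches shows that $H$ is $K^3$-Lipschitz.

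For $n=1$, $Q=1$ and $F(x)=x+H(x)$, the variables $b=-\xi$ and $y=\varphi$ obey
$$\dot b=-b-y,\qquad \dot y=b-H(y)+w. \tag{8}$$
A notch holds $y$ away from zero until $b$ is almost exhausted, and then lets $y$ fall quickly to the next notch. Write $r=(b^2+y^2)^{1/2}$.

***Lemma 1:*** There is an absolute constant $C_0$ for which the following hold.

(i) Let $K$ be constant, $0<\epsilon\le R$, $r(0)\le R$ and $|w|\le\epsilon/K$. Then $r(t)\le R$ for all $t$, and
$$r(t)\le\epsilon\quad\text{for}\quad t\ge\ln K+C_0(1+L/K).$$

(ii) If $K$ is given by (6) and $w=0$, every solution reaches the origin in finite time and stays there.

*Proof:* We have
$$r\dot r=-b^2-yH(y)+yw. \tag{9}$$
In case (i), this gives $\dot r\le(\epsilon-100r)/K$. It therefore suffices to bound the length of the initial interval on which $r>\epsilon$. On that interval $|w|\le r/K$. In case (ii), $r$ is nonincreasing, and we work on the interval where $r>0$.

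*Step 1: An invariant region.* Put $B(y)=4\int_0^yx\,dx/H(x)$. The function $K$ is nonincreasing, and $\int_0^\pi(\sin x)^{-1/2}dx<5.3$. Splitting into periods of $\ln x$ gives
$$\int_{e^{-\pi}y}^{y}\frac{dx}{H(x)}\le\frac6{K(y)},\qquad B(y)\le\frac{24y}{K(y)}\le\frac14\min\{y,H(y)\}. \tag{10}$$
Using $|w|\le(|b|+y)/K$ in case (i), we obtain in both cases
$$\dot y\le-\tfrac12H(y)-\tfrac12(-b)_+\quad\text{when } y>0,\ b\le B(y). \tag{11}$$

Let $\Omega=\{y\ge0,\ b\ge B(y)\}$. On its boundary $y=0$ we have $\dot y=b+w>0$. On its boundary $b=B(y)$,
$$\frac d{dt}\big(b-B(y)\big)\ge-b-y+2y>0 .$$
Thus $\Omega$ is invariant, and by symmetry so is $-\Omega$.

*Step 2: Entering the region.* The union $\Omega\cup(-\Omega)$ contains the line $y=0$. Outside this union we may therefore assume $y>0$ and $b<B(y)$, so (11) applies.

In case (ii), (10) gives $\int_0^ydx/H(x)<\infty$, and the union is reached in finite time.

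In case (i), $y$ falls below $\epsilon/2$ within time $C(1+L)/K$. After that, $r>\epsilon$ forces $b<-\epsilon/2$, and hence $\dot y\le-\epsilon/4$. The union is reached within two more time units.

*Step 3: Motion in $\Omega$, case (i).* Here $b$ decreases. Also $b\ge B(y)\ge4y/K$, so $r\le Kb/3$ and $|w|\le b/3$. While $y\le b/(3K)$, the ratio $y/b$ increases at rate at least $1/3$. At some time $t_1$, at most $1/K$ after entry, we thus have $y(t_1)\ge b_1/(3K)$, where $b_1=b(t_1)$.

Fix $t\ge t_1$, and let $p$ be the largest notch not exceeding $\min\{b_1/(3K),\,Kb(t)/200\}$. Whenever $y=p$ during $[t_1,t]$,
$$\dot y\ge\tfrac23b(t)-100p/K>0 .$$
Therefore $y(t)\ge p$, and
$$\dot b\le-b-e^{-\pi}\min\Big\{\frac{b_1}{3K},\ \frac{Kb}{200}\Big\}.$$
After time $t_1+\ln K$ we have $b\le b_1/K\le R/K$. From then on, the first entry of the minimum can be active for at most $3e^\pi$ time units. Since $b\ge3\epsilon/K$, the second can be active for at most $200e^\pi L/K$. This proves (i).

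*Step 4: Motion in $\Omega$, case (ii).* At some time $y$ exceeds a notch $p_0$. Put $p_k=e^{-k\pi}p_0$. While $b>H(p_k)$, the variable $y$ cannot pass below $p_k$, so $\dot b\le-p_k$.

Thus $b\le H(p_0)$ after a finite time, and $b$ passes from $H(p_{k-1})$ to $H(p_k)$ within time
$$H(p_{k-1})/p_k=100e^\pi/K(p_{k-1}).$$
These times are summable by (6). Hence $b$ vanishes in finite time, and $B(y)\le b$ then gives $y=0$. ∎

***Theorem 2:*** Let the weights form a tree of depth $D$, and let every BESS use $F_i(x)=x+H(x)$, with $H$ as in (7) and $w=0$.

(i) If $L\ge2$ and $K=\max\{L,100\}$, then
$$\ln L-C\le T^*(R,\epsilon)\le T_F(R,\epsilon)\le D\ln L+C .$$
In particular, $T^*(R,\epsilon)=\ln\ln(R/\epsilon)+O(1)$ when $D=1$.

(ii) If $K$ is given by (6), the origin is Lyapunov stable, and every solution reaches it in finite time.

*Proof:* Some BESS listens only to the leader, so Theorem 1 gives the lower bound. BESS $i$ obeys (8) with disturbance $F_j(\varphi_j)$, where $j$ is its parent. The disturbance is zero if the parent is the leader.

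For (i), note that $|F_j(x)|\le(K+1)|x|\le2K|x|$. Put
$$R_k=2R(2K^2)^{k-1},\qquad\epsilon_k=\epsilon(2K^2)^{k-D}.$$
Induction on the depth $k$, using Lemma 1 with both radii equal to $R_k$, shows that $r\le R_k$ at depth $k$ for all time.

Once $r\le\epsilon_{k-1}$ holds permanently at depth $k-1$, the disturbance at depth $k$ is at most $\epsilon_k/K$. Lemma 1 then gives $r\le\epsilon_k$ at depth $k$ after a further time
$$\ln K+C_0\Big(1+\frac{L+D\ln(2K^2)}K\Big)\le\ln L+C .$$
Summing over the depths proves (i).

For (ii), the function $b^2+yH(y)$ is positive definite. By (9), each disk centered at the origin is invariant for (8) under sufficiently small disturbances. Stability follows by induction on the depth. Solutions exist for all time by (3). Once its parent has settled, a BESS is undisturbed, and it settles by Lemma 1(ii). ∎

*C. Arbitrary Prescribed Weights*

When the weights contain cycles, a BESS is disturbed by its neighbors' reactions to its own motion. We design the laws one at a time, so that these reactions become predictable and can be offset by the depths of the notches.

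In this subsection $Q$ is any nonsingular M-matrix. An odd admissible law is called *$(\mu,\tau)$-fast for $Q$* if it is $e^\tau$-Lipschitz and, for every locally bounded measurable $w$, all solutions of (2) satisfy
$$|z(t)|\le e^\tau\max\Big\{e^{-\mu(t-\tau)_+}|z(0)|,\ \sup_{[0,t]}|w|\Big\}. \tag{12}$$

***Lemma 2:*** Write
$$Q=\begin{pmatrix}Q_0&d\,\mathbf a\\ f^T&d\end{pmatrix},\qquad S=Q_0-\mathbf af^T,$$
where $d>0$ is a scalar. Suppose that $\mu$ and $\tau$ exceed a constant depending only on $Q$. If there is a $(\mu,\tau)$-fast law $\bar F$ for $S$, then there is a $(\mu/43,\,6\mu\tau)$-fast law for $Q$.

*Proof:* Set
$$M=e^{4\tau},\quad W=M^3,\quad A=e^{30\tau},\quad\Gamma=e^{\mu\tau},\quad\sigma=\Gamma^{-2}.$$
We take $\mu\ge32$ and $\tau$ large, so that in particular $4A<\Gamma$.

*Step 1: Elimination.* The first $n-1$ agents use $\bar F$. The last uses $F_n(x)=(x+H(x))/d$, with a new function $H$ specified in Step 2. Let bars denote the first $n-1$ coordinates, and put
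$$b=-\xi_n,\qquad y=\varphi_n,\qquad Z=(X,Y)=(\bar\xi+\mathbf ab,\ \bar\varphi-\mathbf ay).$$
System (2) becomes
$$\begin{aligned}\dot X&=Y-X,&\dot Y&=Y-X-S\bar F(Y+\mathbf ay)+\bar w-\mathbf aw_n,\\ \dot b&=-b-y,&\dot y&=b-H(y)+v,\end{aligned}\tag{13}$$
where $v=w_n-f^T\bar F(Y+\mathbf ay)$.

For any constant $c$, the vector $Z_c=Z+c(\mathbf a,\mathbf a)$ solves (2) for $S$ and $\bar F$, with a disturbance of size at most $Ce^\tau(|y-c|+|w|)$. Moreover, $|v|\le Ce^\tau(|Z_c|+|y-c|+|w|)$. Hence (12) gives, for $t\ge t_0$,
$$|Z_c(t)|+|v(t)|\le M\Big(e^{-\mu(t-t_0-\tau)_+}|Z_c(t_0)|+\sup_{[t_0,t]}(|y-c|+|w|)\Big). \tag{14}$$
This estimate uses only the first line of (13).

*Step 2: Construction.* Call the numbers $p\in\Gamma^{\mathbb Z}$ *levels*. Let $H$ be odd, with
$$H=Wp\ \text{ on }[(1+\sigma)p/\Gamma,\ (1-\sigma)p],\qquad H(p)=h_pp,$$
and affine on $[(1-\sigma)p,p]$ and $[p,(1+\sigma)p]$. Thus $H$ is a staircase with one narrow notch at each level. For any choice of $h_p\in(0,1)$, it is sign-preserving and $W\Gamma^3$-Lipschitz.

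Dividing the state by $p$ replaces $\bar F$ by $\bar F(p\,\cdot)/p$, which is still $(\mu,\tau)$-fast. It therefore suffices to describe the choice of $h=h_p$ for $p=1$.

Define the *nominal fall* as the solution of (13) with $w=0$, with $H$ replaced by the constant $W$, and with initial state
$$(b,y,Z)=(h,\,1,\,-(\mathbf a,\mathbf a)),\qquad h\in[0,1]. \tag{15}$$
While $0\le y\le1$ we have $|b|\le1$, and (14) with $c=1$ gives $|v|\le M$. So $\dot y\le-W/2$, and $y$ reaches $y_*=(1+\sigma)/\Gamma$ within time $2/W$.

Let $\psi(h)$ be the value of $b$ at that moment. The crossing is transversal, so $\psi$ is continuous. Also $\psi(0)<0$ and $\psi(1)\ge1-4/W>1/2$. We choose $h\in(0,1)$ with
$$\psi(h)=2A/\Gamma .$$

Say that the state is *at level $p$* if
$$|y|\le(1+\sigma)p,\qquad|b|\le3\Gamma p,\qquad|Z|\le4M\Gamma p .$$
Suppose this holds at time zero, and $|w|\le\sigma p$ at all times. Steps 3–5 prove the following three assertions, again taking $p=1$.

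- (a) $|z(t)|\le\Gamma^2p$ for all $t\ge0$.
- (b) The state is at level $p/\Gamma$ at some time $t_*\le12\tau+\ln^+(|b(0)|/p)$.
- (c) If $|b(0)|\ge Ap$, then $t_*$ can be chosen so that also $Ap/\Gamma\le|b(t_*)|\le3Ap/\Gamma$.

*Step 3: Confinement.* While $|y|\le1+\sigma$, we have $|b|\le3\Gamma$. By (14) with $c=0$, we also have $|Z|+|v|\le M(4M\Gamma+3)$. Hence
$$|b|+|v|<W\Gamma=H(1+\sigma).$$
So $|y|\le1+\sigma$ for all time, and (a) follows. Estimate (14) now gives
$$|Z|+|v|\le4M\qquad\text{for }t\ge5\tau. \tag{16}$$
If $t\ge10\tau$ and $y\ge1-\sigma$ throughout $[t-5\tau,t]$, then (14) with $c=1$ gives
$$|Z_1(t)|+|v(t)|\le M\big(\Gamma^{-4}(4M+|\mathbf a|)+2\sigma\big)\le1/\Gamma. \tag{17}$$

*Step 4: Descent by one level.* Put $t_1=5\tau+\ln^+|b(0)|$. For $t\ge t_1$ we have $|b|\le3$ and $|b|+|v|\le W/2$. Thus $|y|$ decreases at speed at least $W/2$ whenever it lies in $[y_*,1-\sigma]$.

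Suppose that $y\ge1-\sigma$ throughout $[t_1,t_1+6\tau]$. During the last $\tau$ time units we would have $b\le-1/2$ and, by (17), $\dot y\le-1/4$. This is impossible in an interval of length $2\sigma$. The negative side is symmetric.

Hence $|y|\le y_*$ at time $t_1+7\tau$. Together with (16), this proves (b).

*Step 5: Synchronization.* By symmetry, assume $b(0)\ge A$. On $[0,11\tau]$ we have $b\ge Ae^{-11\tau}-2\ge3W$. Since $H\le W$ on $(-\infty,1]$, (16) gives $\dot y\ge W$ whenever $y\le1$ and $t\in[5\tau,11\tau]$. Therefore $y\ge1$ on $[6\tau,11\tau]$.

Let $t_2$ be the first later time at which $y=1-\sigma$. It exists by Step 4. On $[11\tau,t_2]$, (17) holds, and $b$ decreases as long as $b\ge-1/2$.

While $b>h+1/\Gamma$, the variable $y$ cannot pass below $1$. Once $b\le h-2/\Gamma$, we have $\dot y\le-1/\Gamma$, because $H\ge h$ on $[1-\sigma,1+\sigma]$. In that event $t_2$ follows within time $2\sigma\Gamma=2/\Gamma$, during which $|\dot b|\le3$. Consequently $|b(t_2)-h|\le8/\Gamma$, and the state at $t_2$ is within $8/\Gamma$ of (15).

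After $t_2$ we have $|b|\le3$, so $y$ falls at speed at least $W/2$. It reaches $y_*$ at a time $t_*\le t_2+2/W$. During this fall the state obeys the nominal equations with a forcing of size at most $C\sigma$.

The nominal vector field is $M$-Lipschitz, and $e^{2M/W}\le2$. By Gronwall's inequality, the true and nominal falls stay within $C/\Gamma$ of each other until one of them reaches $y=y_*$. The other arrives at most $C/\Gamma$ later, with $|\dot b|\le5$ meanwhile. Hence
$$|b(t_*)-2A/\Gamma|\le C/\Gamma\le A/\Gamma .$$
The state at $t_*$ is at level $1/\Gamma$ by (16), and $t_*\le t_1+7\tau$ by Step 4. This proves (c).

*Step 6: Iteration.* Fix $t$, put $\delta=\sup_{[0,t]}|w|$, and set $w=0$ after time $t$. The case $z(0)=0$, $\delta=0$ is trivial. Otherwise let $p_0$ be the smallest level not below $\max\{|z(0)|,\Gamma^2\delta\}$. The initial state is at level $p_0$.

Apply (a)–(c) successively to $p_k=p_0\Gamma^{-k}$, for as long as $p_k\ge\Gamma^2\delta$. A descent that starts with $|b|\le3Ap_k$ takes at most $43\tau$. By (c), after any descent that starts with $|b|\ge Ap_k$, all later ones start with $|b|$ between $A$ and $3A$ times their level. So at most one descent takes longer than $43\tau$, and it takes at most $12\tau+\ln(3\Gamma)$. Level $p_k$ is therefore reached by time $43k\tau+\ln(3\Gamma)$.

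Take the largest $k\geq 0$ with $p_k\ge\Gamma^2\delta$ and $43k\tau\le(t-\ln(3\Gamma))_+$. By maximality,
$$p_{k+1}\le\max\big\{\Gamma^2\delta,\ p_0e^{-(\mu/43)(t-\ln(3\Gamma))_+}\big\}.$$
Using (a) and $p_0\le\Gamma\max\{|z(0)|,\Gamma^2\delta\}$, we conclude that
$$|z(t)|\le\Gamma^3p_{k+1}\le\Gamma^6\max\big\{e^{-(\mu/43)(t-\ln(3\Gamma))_+}|z(0)|,\ \delta\big\}.$$
The law is $\Gamma^6$-Lipschitz, and $\ln(3\Gamma)\le\ln\Gamma^6=6\mu\tau$. ∎

***Theorem 3:*** Consider any rooted network of $n$ BESSs, with $w=0$. For every $\mu>0$, some globally Lipschitz admissible law, depending on $Q$ and $\mu$, makes (2) globally exponentially stable with rate $\mu$. Moreover, for $L\ge2$,
$$T^*(R,\epsilon)\le C\,L^{1-1/n}(\ln L)^{1/n}.$$

*Proof:* First let $n=1$ and $Q=d$. Take $F(x)=(x+H(x))/d$, with $H$ from (7) and a large constant $K$. Put $\mu_1=K/C_0$ and $\tau_1=4\ln K$. Given $t$, let $\delta=\sup_{[0,t]}|w|$, and apply Lemma 1(i) with the two radii
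$$\max\{r(0),K\delta\}\qquad\text{and}\qquad\max\{e^{-\mu_1(t-\tau_1)_+}r(0),K\delta\}.$$
This gives (12), so $F$ is $(\mu_1,\tau_1)$-fast.

Now apply Lemma 2 along the successive Schur complements of $Q$. For all large $K$, we obtain a $(\mu_n,\tau_n)$-fast law with
$$\mu_n\ge K/C,\qquad\tau_n\le CK^{n-1}\ln K .$$
This proves the first assertion. By (12),
$$T_F(R,\epsilon)\le\tau_n+\frac{L+\tau_n}{\mu_n}\le C\Big(K^{n-1}\ln K+\frac LK\Big).$$
Choose $K=(L/\ln L)^{1/n}$ when $L$ is large, and a fixed large $K$ otherwise. ∎

*D. Event-Triggered Implementation*

The laws of Theorems 2(i) and 3 can be sampled. Let BESS $i$ hold its input until
$$|F_i(\varphi_i(t))-F_i(\varphi_i(t_k^i))|=e_0,$$
where $t_k^i$ is its latest event and $e_0>0$ is a constant.

For Theorem 2(i), take $e_0=\epsilon(2K^2)^{-D}$. The extra disturbance is at most $2e_0$, and it is absorbed by the slack between $K+1$ and $2K$ in the proof. For Theorem 3, take $e_0$ so small that $|w|\le e^{-\tau_n}\epsilon$, and use (12).

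In both cases the upper bound on the time to reach accuracy $\epsilon$ is unchanged. The state stays bounded and $F$ is Lipschitz, so $F_i(\varphi_i(t))$ has a bounded derivative. The inter-event times therefore have a positive lower bound, depending on $Q$, $R$ and $\epsilon$, and Zeno behavior is excluded.

## IV. Case Study

The test system of [1] has five BESSs on an undirected ring, with $\alpha=72$ and $\beta=12$. The time unit is thus $1/6$ s. Assume that one BESS is pinned and that communication is continuous. A breadth-first spanning tree then has depth $3$.

Table I lists the resulting bounds for fixed $R$ and $\epsilon\to0$. They follow from the results above, and no simulation is involved.

**Table I. Worst-case convergence time, with $L=\ln(R/\epsilon)$**

| Law | Weights | Time in seconds |
|---|---|---|
| Power law (1) | ring | at least $(1-o(1))L/6$ |
| Any linear law | ring or tree | at least $L/12$ |
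| Law of Theorem 3 | ring | at most $CL^{4/5}(\ln L)^{1/5}$ |
| Law of Theorem 2(i) | tree | at most $\frac12\ln L+C$ |
| Any admissible law | ring or tree | at least $\frac16\ln L-C$ |

The upper bounds describe what the architecture permits in the reduced model. They rely on exact knowledge of the gains and ignore power limits. The constants in Theorem 3 are also very large, so we do not claim an advantage at practical tolerances.

## V. Conclusion

Continuous sign-preserving feedback of the composite error cannot achieve fixed-time tracking, even with a proportional event trigger. Its worst-case convergence time is at least of order $\ln\ln(R/\epsilon)$. Notched laws attain this order with spanning-tree weights, and they are optimal up to an additive constant at depth one. For every prescribed rooted network, they remove the limit on the exponential rate that binds linear gains.

Two gaps remain. For trees of depth $D>1$, the leading constant is only known to lie between $1$ and $D$. For general prescribed weights, the optimal order is only known to lie between $\ln L$ and $L^{1-1/n}(\ln L)^{1/n}$.
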